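# Learning Low-Rank and Sparse Networks via Weight Decay: Sharp Sample Complexity at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples weight decay needs in a ReLU network of unbounded width that has $K$ dense linear layers before its activation and $J$ diagonal factors after it. These layers add no expressive power, but they turn weight decay into a non-convex surrogate for both the rank and the number of neurons. We prove matching generalization and memorization bounds which show that, up to logarithmic factors, networks of cost $B$ on $\mathbb R^d$ have capacity
$$dB^{2/(K+J-1)}+d^{(1-(K-1)/J)_+}B^{2/J}.$$
This characterizes the sample complexity of a bounded target in terms of the cost of approximating it. For parities we obtain the exact exponent for every pair $(K,J)$. A fixed depth suffices to learn all parities from $d^{1+\eta}$ samples, for any $\eta>0$, which is almost the information-theoretic limit. Both kinds of layers are needed: with dense layers alone the exponent is at least $2$, and with diagonal factors alone it exceeds $3/2$.

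## 1 Introduction

An overparameterized neural network can fit its training data in many ways, and its regularizer decides which of them is returned. The most common regularizer is weight decay, the sum of the squared weights. Its effect is best understood for shallow networks
$$f(\mathbf x)=\langle \mathbf a,\sigma(\mathbf V\mathbf x+\mathbf b)\rangle+c,\qquad \mathbf x\in\mathbb R^d,\quad \sigma(t)=\max\{t,0\}, \tag{1}$$
where it induces a convex variation norm on functions [Bac17, OWSS20].

Many targets of interest have two structures at once. They need only $s$ neurons, and they depend on only $r$ directions, so that $\mathbf V$ is both row-sparse and of low rank. Such a target has $O(r(d+s))$ degrees of freedom, and one would like to learn it from about as many samples. Shallow weight decay does not achieve this. A parity on $\{\pm1\}^d$ depends on one direction and can be learned from $O(d)$ samples, but Ardeshir, Hsu and Sanford [AHS23] showed that minimum-norm interpolation fails with $o(d^2/\sqrt{\log d})$ samples.

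One possible remedy is to factorize the weights. Writing $\mathbf V$ as a product of matrices makes weight decay favor low rank, and writing $\mathbf a$ as an entrywise product makes it favor few neurons. Parkinson, Ongie and Willett [POW23] analyzed the bias of the first factorization and observed in experiments that it improves generalization. These works leave the statistical question open: *how many samples does weight decay need at a given depth, and can a fixed depth bring this number close to the degrees of freedom of the target?*

### 1.1 Contribution

We answer both parts of this question for networks with $K$ dense and $J$ diagonal factors.

(i) We identify a capacity $N(B)$ of the networks of cost at most $B$. These networks generalize at rate $N(B)/n$ (Theorem 2.3), and they can fit arbitrary bounded labels on $N(B)$ random points (Theorem 2.4), both up to logarithmic factors.

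(ii) We deduce two-sided bounds on the sample complexity of weight decay for every bounded target (Theorem 2.5), as well as its worst-case error as a joint function of $d$, $B$ and $n$ (Theorem 2.6). The lower bounds hold for all regularization strengths simultaneously.

(iii) We show that the sample complexity for parities is $d^{\,e(K,J)}$ up to logarithmic factors, where
$$e(K,J)=\max\Big\{1+\frac{J+3}{2(K+J-1)},\ \frac{J+3}{2J}\Big\} \tag{2}$$
(Theorem 3.1). More generally, a fixed depth learns every network of bounded rank and polynomially bounded weights from $(d+s)^{1+\eta}$ samples (Corollary 3.2). Neither factorization achieves this alone at any fixed depth.

### 1.2 Related Work

**Regularizers induced by depth.** It is well known that weight decay on a product induces Schatten or $\ell_q$ quasi-norms, see, e.g., [DKS21]. The case $J=1$ of our model is the one of [POW23], where minimum-cost interpolants are shown to be close to functions of few directions. Zhang and Wang [ZW23] use the $\ell_q$ penalty induced by deep parallel networks to obtain near-minimax rates in nonparametric regression. In linear inverse problems, Oymak et al. [OJF+15] showed that combinations of convex penalties cannot exploit sparsity and low rank simultaneously, whereas non-convex ones can.

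**Norm-based sample complexity.** Width-independent upper bounds go back to Bartlett [Bar98]. Bounds under Schatten constraints for general deep networks appear in [GRS18, LAL25]. Such upper bounds do not determine when a given learning rule fails. For parities and shallow networks, [AHS23] locate the threshold between roughly $d^2$ and $d^3$. Their lower bound, like the depth separation in [POW+24], shows that memorizing the sample is cheaper than approximating the target. We follow this strategy and determine both costs up to logarithmic factors.

**Memorization.** The closest result to Theorem 2.4 is due to Bubeck, Eldan, Lee and Mikulincer [BELM20]. They fit $n$ points up to error $\varepsilon$ with about $n/(d\varepsilon)$ neurons and near-optimal total weight, by perturbing random neurons and iterating on the residual. We use both ideas. We need exact interpolation with simultaneous control of weights and rank, which we obtain from a trigonometric construction that contracts the residual in $\ell_\infty$.

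### 1.3 Notation

We write $\circ$ for the entrywise product, $\|\cdot\|_q$ for the $\ell_q$ (quasi-)norm, and $\|\cdot\|_{S_q}$ for the $\ell_q$ (quasi-)norm of the singular values. The integers $K,J\ge1$ are fixed, and
$$L=K+J,\qquad \vartheta=(K-1)/J,\qquad \lambda=\lambda_0+\lceil\log_2(nd)\rceil,$$
where $n$ is the sample size and $\lambda_0$ is a sufficiently large absolute integer. The letter $C$ denotes a sufficiently large constant that depends only on $K$ and $J$ and may change between statements. Numbered constants and those in $O(\cdot)$ are absolute. We write $A\lesssim A'$ if $A\le\lambda^CA'$. *With high probability* means with probability at least $1-1/(nd)$.

A random vector $\mathbf x$ is *subgaussian* if $\mathbb E e^{\langle \mathbf u,\mathbf x\rangle}\le e^{\|\mathbf u\|_2^2/2}$ for all $\mathbf u$. It is *standard* if it is distributed as $\mathcal N(0,\mathbf I_d)$ or uniformly on $\{\pm1\}^d$. Standard vectors are subgaussian. Given i.i.d. copies $(\mathbf x_i,y_i)_{i\le n}$ of $(\mathbf x,y)$, we set
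$$\mathcal E(f)=\mathbb E\min\{(f(\mathbf x)-y)^2,1\},\qquad \widehat{\mathcal E}(f)=\frac1n\sum_{i=1}^n\min\{(f(\mathbf x_i)-y_i)^2,1\}.$$

## 2 Weight Decay for Low-Rank and Sparse Networks

### 2.1 How to Combine Dense and Diagonal Layers

We consider networks of arbitrary finite widths, together with their weight decay penalty,
$$f(\mathbf x)=\langle \mathbf a_1\circ\dots\circ\mathbf a_J,\ \sigma(\mathbf W_K\cdots\mathbf W_1\mathbf x+\mathbf b)\rangle+c,\qquad \Omega=\sum_{j=1}^J\|\mathbf a_j\|_2^2+\sum_{k=1}^K\|\mathbf W_k\|_F^2 .$$
As in [OWSS20, POW23], the biases are not penalized. For all $K$ and $J$, these networks represent exactly the functions (1).

**Definition 2.1.** The *cost* of a function $f$ is
$$\Phi(f)=\inf\ \|\mathbf a\|_{2/J}\,\|\mathbf V\|_{S_{2/K}},$$
where the infimum runs over all representations (1). The *capacity* at cost $B\ge1$ is
$$N(B)=d\,B^{2/(L-1)}+d^{(1-\vartheta)_+}B^{2/J}.$$

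The infimum of $\Omega$ over all networks representing $f$ equals $L\,\Phi(f)^{2/L}$. The lower bound follows from Hölder's inequality and the AM–GM inequality. For the upper bound, rescale a representation so that $\|\mathbf a\|_{2/J}^{2/J}=\|\mathbf V\|_{S_{2/K}}^{2/K}$, and split the entries of $\mathbf a$ and the singular values of $\mathbf V$ evenly among the factors. We will also use that $f$ is $\Phi(f)$-Lipschitz, and that
$$N(tB)\le t^2N(B)\qquad\text{for }t\ge1. \tag{3}$$

**Definition 2.2.** A *weight decay estimator* with parameter $\tau>0$ is a network $\hat f$ for which $\widehat{\mathcal E}+\tau\Omega$ is at most twice its infimum. For $\tau=0$, it is a network that interpolates the sample and whose penalty $\Omega$ is at most twice the infimum over all interpolating networks. We call the latter a *minimum-norm interpolant*.

The factor two avoids questions of attainment. For all $\tau\ge0$, the definition implies
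$$\Phi(\hat f)\le2^{L/2}\,\Phi(g)\qquad\text{whenever $g$ interpolates the sample.} \tag{4}$$

*Remark.* The capacity counts degrees of freedom. A network of rank $r$ with $s$ unit-norm neurons and outer weights $\pm s^{-1/2}$ has cost at most $(r^{K-1}s^J)^{1/2}$. Up to a factor of two, $N(B)$ is the maximum of $r(d+s)$ over real $1\le r\le\min\{s,d\}$ with $r^{K-1}s^J\le B^2$.

### 2.2 Generalization and Memorization

The first main result bounds the error of all networks of a given cost.

**Theorem 2.3 (Generalization).** *Let $\mathbf x$ be subgaussian, let $y$ be any real label, and let $B\ge1$. With probability at least $1-2^{-\lambda}$, every $f$ with $\Phi(f)\le B$ satisfies*
$$\mathcal E(f)\le384\,\widehat{\mathcal E}(f)+C_0\,\lambda^6\,\frac{N(B)}n .$$

The second shows that $N(B)$ cannot be replaced by anything polynomially smaller.

**Theorem 2.4 (Memorization).** *Let $\mathbf x$ be standard and $d\ge\lambda^4$. With probability at least $1-2^{-\lambda}$, the following holds. For all $B\ge1$, all $I\subset[n]$ with $|I|\le N(B)$, and all labels $y_i\in[-1,1]$, there is a network $f$ with*
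$$f(\mathbf x_i)=y_i\ \ (i\in I),\qquad f(\mathbf 0)=0,\qquad\Phi(f)\lesssim B .$$

All proofs are given in the supplementary material. For Theorem 2.3, we split the spectrum of $\mathbf V$ into dyadic bands and sparsify the contribution of each band separately. Leading bands need many neurons, but these neurons lie in a small subspace. Trailing bands have high dimension, but they carry little weight and need few neurons. The two ends of this range produce the two terms of $N(B)$.

### 2.3 Sample Complexity of Weight Decay

Together, the two theorems reduce the sample complexity of a target to its approximation cost
$$B_\varepsilon=\inf\{\Phi(f):\mathcal E(f)\le\varepsilon\}.$$

**Theorem 2.5 (Every target).** *Let $\mathbf x$ be standard, $|y|\le1$, $d\ge\lambda^4$, $\varepsilon\in(0,1)$ and $\lambda^C\le B_\varepsilon<\infty$. The following statements hold with high probability.*

1. *If $n\le\lambda^{-C}N(B_\varepsilon)$, then every weight decay estimator, for every $\tau\ge0$, has $\mathcal E(\hat f)>\varepsilon$.*
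2. *If $n\ge\lambda^{C}N(B_\varepsilon)/\varepsilon$, then every weight decay estimator with $\tau=\varepsilon/(LB_\varepsilon^{2/L})$ has $\mathcal E(\hat f)=O(\varepsilon)$.*

In the worst case over distributions, the factor $1/\varepsilon$ is necessary as well.

**Theorem 2.6 (Worst-case error).** *If $\mathbf x$ is subgaussian and $y=f_\star(\mathbf x)$ with $\Phi(f_\star)\le B$ and $B\ge1$, then with high probability every minimum-norm interpolant satisfies*
$$\mathcal E(\hat f)\lesssim\min\{1,N(B)/n\}.$$
*Conversely, let $d,B\ge\lambda^C$. There are a subgaussian distribution and a single neuron $f_\star$ with $\Phi(f_\star)\le B$ such that, with probability at least $3/4$, every weight decay estimator satisfies $\mathcal E(\hat f)\gtrsim\min\{1,N(B)/n\}$.*

For the architecture of [POW23], the worst-case error is thus $(dB^{2/K}+B^2)/n$ up to logarithmic factors, as long as this is below one. Each additional linear layer lowers the exponent of $B$ until the term $B^2$ takes over. Diagonal factors are needed to reduce that term.

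## 3 Discussion of Parities and Multi-Index Models

We now compute the approximation cost for two concrete targets. Let $\zeta:\mathbb R\to[-1,1]$ equal $(-1)^j$ at each integer $j$ and be affine in between. We consider:

(a) *Zigzags:* $\mathbf x\sim\mathcal N(0,\mathbf I_d)$ and $y=\zeta(\omega\langle\mathbf u,\mathbf x\rangle)$, where $\|\mathbf u\|_2=1$ and $\omega\ge1$.

(b) *Parities:* $\mathbf x$ is uniform on $\{\pm1\}^d$ and $y=\prod_{i\in S}x_i$, where $S\subset[d]$. Here we set $\omega=\sqrt d$.

**Theorem 3.1.** *Let $B=\omega^{(J+3)/2}$. In both settings, the following statements hold with high probability.*

1. *Every minimum-norm interpolant satisfies $\mathcal E(\hat f)\lesssim N(B)/n$.*
2. *Let $d,\omega\ge\lambda^C$, and let $S=[d]$ in setting (b). If $n\le\lambda^{-C}N(B)$, then every weight decay estimator, for every $\tau\ge0$, satisfies $\mathcal E(\hat f)\ge1/128$.*

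*In setting (b), $d^{\,e(K,J)}\le N(B)\le2d^{\,e(K,J)}$ with $e(K,J)$ as in (2).*

The table lists some values of $e(K,J)$.

| | $K=1$ | $K=2$ | $K=4$ | $K=28$ | $\inf_K$ |
|---|---|---|---|---|---|
| $J=1$ | $3$ | $2$ | $2$ | $2$ | $2$ |
| $J=2$ | $9/4$ | $11/6$ | $3/2$ | $5/4$ | $5/4$ |
| $J=3$ | $2$ | $7/4$ | $3/2$ | $11/10$ | $1$ |

Any method needs order $d$ samples to learn all parities, since there are $2^d$ orthogonal candidates and each label carries one bit. The exponent $e(K,3)=1+3/(K+2)$ approaches this limit. In contrast, $e(K,1)\ge2$ for all $K$ and $e(1,J)>3/2$ for all $J$. No fixed pair $(K,J)$ attains the exponent $1$ itself.

The upper bound extends to general low-rank networks.

**Corollary 3.2.** *Let $\mathbf x$ be subgaussian and let $y$ be given by a network (1) with $s$ neurons, $\operatorname{rank}\mathbf V\le r$ and $\|\mathbf a\|_2\|\mathbf V\|_F\le R$, where $r,R\ge1$. If $K=J^2+1$, then with high probability every minimum-norm interpolant satisfies*
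$$\mathcal E(\hat f)\lesssim(R^2s)^{1/J}\ \frac{dr+sr^J}{n}.$$

*Proof.* By Hölder's inequality, the target has cost at most $B=Rs^{(J-1)/2}r^{(K-1)/2}$. Apply Theorem 2.6 with $L-1=J^2+J$ and $\vartheta=J$. ∎

If $r$ is bounded and $R$ is polynomial in $d+s$, a sufficiently large fixed $J$ therefore gives sample complexity $(d+s)^{1+\eta}$. The estimator is not told the rank or the number of neurons. Zigzags show that both factorizations are required. On the sample they are networks with $r=1$ and $s\lesssim\omega$. Yet, up to logarithmic factors, $K=1$ needs at least $d\omega$ samples and $J=1$ needs at least $\omega^4$.

## 4 Conclusion, Limitations and Future Work

**Conclusion.** At every fixed depth, the capacity $N(B)$ governs the sample complexity of weight decay in the model of Section 2.1. Dense and diagonal layers reduce different parts of it. In combination, they bring weight decay within an arbitrarily small power of the degrees of freedom of a bounded-rank target.

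**Limitations and Future Work.** Our results concern near-global minimizers and do not show that gradient descent finds them. The logarithmic factors in the lower bounds grow with $K$ and $J$, so these bounds do not cover depths that increase with $d$. The upper bounds are for the truncated squared loss, and we do not claim that the dependence on $r$ in Corollary 3.2 is sharp. Sharp excess risk bounds under label noise remain open.

---

# Supplementary Material

Appendix A derives the theorems from three lemmas, which are proved in Appendix B.

## A Proofs

We repeatedly use Stechkin's inequality. If $0<q\le p$, the entries of $\boldsymbol\gamma$ are ordered by decreasing modulus, and $M\ge0$ is an integer, then
$$\Big(\sum_{j>M}|\gamma_j|^p\Big)^{1/p}\le(M+1)^{1/p-1/q}\|\boldsymbol\gamma\|_q. \tag{5}$$
This follows from $|\gamma_j|\le(M+1)^{-1/q}\|\boldsymbol\gamma\|_q$ for $j>M$.

### A.1 Proof of Theorem 2.3

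Let $\mathcal F_B$ be the set of functions that have a representation (1) with $\|\mathbf a\|_{2/J}\le1$ and $\|\mathbf V\|_{S_{2/K}}\le B$. The following lemma, proved in Appendix B.2, is the main step.

**Lemma A.1.** *Let $0<h\le1\le B$ with $N(B/h)\le n$. Let $(\mathbf x_i,y_i)_{i\le2n}$ be points such that, for an absolute constant $C_1\ge1$,*
$$\sum_{i\in I}\langle\mathbf u,\mathbf x_i\rangle^2\le C_1\lambda d\qquad\text{for all unit vectors $\mathbf u$ and all $I\subset[2n]$ with $|I|=d$.} \tag{6}$$
*Then there is a family $\mathcal S$ of subsets of $[2n]$ with $\log|\mathcal S|=O(\lambda^5N(B/h))$ and the following property. For each $f\in\mathcal F_B$ there is $S\in\mathcal S$ such that, for all but at most $d$ indices $i$,*
$$|f(\mathbf x_i)-y_i|>3h\ \Longrightarrow\ i\in S\ \Longrightarrow\ |f(\mathbf x_i)-y_i|>h .$$

*Proof of Theorem 2.3.* Every $f$ with $\Phi(f)\le B$ lies in $\mathcal F_{2B}$. By (3), it thus suffices to treat $\mathcal F_B$.

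We first verify (6) for $2n$ i.i.d. samples. For a unit vector $\mathbf u$, we have $\mathbb P(|\langle\mathbf u,\mathbf x\rangle|>t)\le2e^{-t^2/2}$ and hence $\mathbb Ee^{\langle\mathbf u,\mathbf x\rangle^2/4}\le3$. A union bound over all $I$ and over a $\frac12$-net of the sphere shows that (6) fails with probability at most
$$(2n)^d\,5^d\,3^d\,e^{-C_1\lambda d/16}\le4^{-\lambda}$$
if $C_1$ is large enough.

Fix $h\in(0,1]$ and set $\Lambda_h=C_2\lambda^5N(B/h)\ge d$, with $C_2$ large. Let $k(f)$ be the number of $i\le n$ with $|f(\mathbf x_i)-y_i|>h$. We claim that with probability at least $1-4\cdot4^{-\lambda}$,
$$n\,\mathbb P(|f(\mathbf x)-y|>3h)\le8\,(k(f)+\Lambda_h)\qquad\text{for all }f\in\mathcal F_B. \tag{7}$$

The claim is trivial if $N(B/h)>n$. Otherwise, suppose that some $f$ violates (7), and draw $n$ further samples. By Chebyshev's inequality, with probability at least $1/2$, at least $4(k(f)+\Lambda_h)$ of them have error larger than $3h$. If (6) also holds, Lemma A.1 gives a set $S\in\mathcal S$ whose parts $S_1,S_2$ in the two halves of the sample satisfy
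$$|S_1|\le k(f)+\Lambda_h,\qquad|S_2|\ge3(k(f)+\Lambda_h).$$
In particular, $|S|\ge3\Lambda_h$ and $|S_2|-|S_1|\ge|S|/2$.

Now condition on the $2n$ points, and swap the $i$-th and the $(n+i)$-th point with probability $1/2$, independently for each $i$. This preserves the law of the sample and the event (6). For a fixed set $S$ of points, $|S_2|-|S_1|$ becomes a sum of at most $|S|$ independent signs. By Hoeffding's inequality, it reaches $|S|/2$ with probability at most $e^{-|S|/8}$. Therefore (7) fails with probability at most
$$2\big(4^{-\lambda}+e^{O(\lambda^5N(B/h))}e^{-3\Lambda_h/8}\big)\le4\cdot4^{-\lambda},$$
which proves the claim.

With probability at least $1-2^{-\lambda}$, (7) thus holds for all $h\in H=\{2^{-2},\dots,2^{-\lambda}\}$. For $z\ge0$ we have
$$\min\{z^2,1\}\le9\cdot4^{-\lambda}+36\sum_{h\in H}h^2\,\mathbf 1_{z>3h},\qquad\sum_{h\in H}h^2\,\mathbf 1_{z>h}\le\tfrac43\min\{z^2,1\}.$$
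The first inequality is seen by considering the largest $h\in H$ with $z>3h$. Multiply (7) by $36h^2/n$ and sum over $H$. Since $h^2N(B/h)\le N(B)$ by (3), the theorem follows. ∎

### A.2 Proof of Theorem 2.4

Let $m\le n$ and $D\ge\lambda^4$. We call $\mathbf x_1,\dots,\mathbf x_m\in\mathbb R^D$ *incoherent* if
$$\max_{i,j}\big|\langle\mathbf x_i,\mathbf x_j\rangle/D-\delta_{ij}\big|\le\mu:=C_3\sqrt{\lambda/D}.$$
Here $C_3\ge1$ is chosen so that, by Bernstein's inequality, $n$ independent standard vectors are incoherent with probability at least $1-4^{-\lambda}$. Since $\lambda_0$ is large, $\mu\le1/(5\lambda)\le1/50$. We set
$$\alpha=\frac1{10\sqrt{1+m\mu^2}},\qquad M=1+\frac mD,$$
so that $M\le\alpha^{-2}\lesssim M$. The next lemma, proved in Appendix B.3, provides a random direction that is weakly correlated with all labels at once.

**Lemma A.2.** *For incoherent points and labels $y_i\in[-1,1]$, there is a random vector $\mathbf w\in\mathbb R^D$ such that, for all $i$,*
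$$\Big|\mathbb E\sin\langle\mathbf w,\mathbf x_i\rangle-\frac{\alpha y_i}2\Big|\le\frac\alpha{20},\qquad\mathbb P(|\langle\mathbf w,\mathbf x_i\rangle|>\lambda^2)\le3\cdot50^{-\lambda},\qquad\mathbb E\|\mathbf w\|_2^2\le34\lambda^2 .$$

*Proof of Theorem 2.4.* We first show that any labels in $[-1,1]$ on incoherent points are interpolated by a network (1) with $f(\mathbf 0)=0$ and
$$\|\mathbf a\|_{2/J}\lesssim M^{(J-1)/2},\qquad\|\mathbf V\|_F\lesssim M^{1/2},\qquad\operatorname{rank}\mathbf V\lesssim\min\{M,D\}. \tag{8}$$

*Halving the residual.* Let $\psi$ be uniform on $[0,2\pi]$ and independent of $\mathbf w$. The Fourier series $\zeta(t)=\frac8{\pi^2}\sum_{\nu\ge1\text{ odd}}\nu^{-2}\cos(\pi\nu t)$ gives $\mathbb E[\zeta((t-\psi)/\pi)\sin\psi]=\frac4{\pi^2}\sin t$. By Lemma A.2, the random function
$$F(\mathbf x)=\frac{\pi^2\sin\psi}{2\alpha}\Big[\zeta\Big(\frac{\langle\mathbf w,\mathbf x\rangle-\psi}\pi\Big)-\zeta\Big(\frac{-\psi}\pi\Big)\Big]$$
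therefore satisfies $|\mathbb EF(\mathbf x_i)-y_i|\le1/10$. Moreover, $F(\mathbf 0)=0$ and $|F|\le\pi^2/\alpha$.

Average $k=\lceil C_4\lambda/\alpha^2\rceil$ independent copies of $F$, with directions $\mathbf w_1,\dots,\mathbf w_k$. For $C_4$ large, each of the following events has probability at least $0.9$:

- The average is within $1/2$ of $y_i$ at every $\mathbf x_i$, by Hoeffding's inequality.
- All $|\langle\mathbf w_l,\mathbf x_i\rangle|$ are at most $\lambda^2$, since $km=O(\lambda4^\lambda)$.
- We have $\sum_l\|\mathbf w_l\|_2^2\le340\lambda^2k$, by Markov's inequality.

Fix an outcome in all three events. On $\{\mathbf 0,\mathbf x_1,\dots,\mathbf x_m\}$, the $l$-th term of the average equals a constant plus $O(\lambda^2)$ neurons with weight vector $\mathbf w_l$. Their outer weights are $O(1/(\alpha k))=O(M^{-1/2})$.

Apply this step $(J+5)\lambda$ times, each time to the rescaled residual, and add the results. The resulting network has $\lesssim M$ neurons, satisfies (8), vanishes at $\mathbf 0$, and leaves residuals of modulus at most $2^{-(J+5)\lambda}$.

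*Removing the residual.* The points $\mathbf 0,\mathbf x_1,\dots,\mathbf x_m$ have pairwise squared distances at least $D/2$. Hence, with positive probability, a vector $\mathbf u\sim\mathcal N(0,\mathbf I_D/D)$ has norm at most $2$ and separates their projections by at least $8^{-\lambda}$. Put $\mathbf v=2^{-\lambda}\mathbf u$, and interpolate the residuals, with value $0$ at the origin, by a piecewise affine function of $\langle\mathbf v,\mathbf x\rangle$.

This takes a constant and $m$ neurons with weight vector $\mathbf v$. Their outer weights are at most $4\cdot16^\lambda\cdot2^{-(J+5)\lambda}\le2^{-J\lambda}$ in modulus. They add at most $1$ to each of $\|\mathbf a\|_{2/J}^{2/J}$, $\|\mathbf V\|_F^2$ and $\operatorname{rank}\mathbf V$. This proves (8).

*Choosing the dimension.* Since $\|\mathbf V\|_{S_{2/K}}\le(\operatorname{rank}\mathbf V)^{(K-1)/2}\|\mathbf V\|_F$, (8) gives
$$\Phi(f)\lesssim M^{J/2}\min\{M,D\}^{(K-1)/2}.$$
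With probability at least $1-2^{-\lambda}$, both the sample and its restriction to the first $\lambda^4$ coordinates are incoherent, and then so are all their subsets. Let $m=|I|\le N(B)$.

If $m\le2dB^{2/(L-1)}$, the choice $D=d$ gives $\Phi(f)\lesssim M^{(L-1)/2}\lesssim B$. Otherwise $2d<m\le2d^{(1-\vartheta)_+}B^{2/J}$, and there are two cases:

- If $\vartheta\le1$, the choice $D=d$ gives $\Phi(f)\lesssim(md^{\vartheta-1})^{J/2}\lesssim B$.
- If $\vartheta>1$, the choice $D=\lambda^4$ gives $\Phi(f)\lesssim m^{J/2}\lesssim B$. ∎

We record one consequence. Apply Theorem 2.4 with $B$ divided by a large power of $\lambda$, and use (3). On the event of that theorem, the interpolant $f$ can be chosen so that
$$B\ge\lambda^C\ \text{ and }\ |I|\le\lambda^{-C}N(B)\quad\Longrightarrow\quad2^{L/2}\,\Phi(f)\le\lambda^{-L}B. \tag{9}$$

### A.3 Proofs of Theorems 2.5 and 2.6

*Proof of Theorem 2.5.* For the first statement, (4) and (9) give $\Phi(\hat f)<B_\varepsilon$. By the definition of $B_\varepsilon$, this implies $\mathcal E(\hat f)>\varepsilon$.

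For the second statement, choose $g$ with $\mathcal E(g)\le\varepsilon$ and $\Phi(g)\le2B_\varepsilon$. By Chernoff's bound, $\widehat{\mathcal E}(g)\le2\varepsilon$ with probability at least $1-e^{-n\varepsilon/3}$. The infimum of $\widehat{\mathcal E}+\tau\Omega$ is then at most $4\varepsilon$. Consequently, $\widehat{\mathcal E}(\hat f)\le8\varepsilon$ and $\Phi(\hat f)\le8^{L/2}B_\varepsilon$. Theorem 2.3 and (3) conclude the proof. ∎

*Proof of Theorem 2.6.* The upper bound follows from (4) with $g=f_\star$, Theorem 2.3 and (3).

For the lower bound, let $p=\min\{1,\lambda^{-C}N(B)/(10n)\}$. With probability $1-p$, let $\mathbf x=\mathbf 0$. Otherwise let $\mathbf x=(\pm1/B,\mathbf z)$, with a uniform sign and an independent $\mathbf z\sim\mathcal N(0,\mathbf I_{d-1})$. This distribution is subgaussian. The neuron $f_\star(\mathbf x)=\sigma(Bx_1)$ has cost at most $B$ and produces labels in $\{0,1\}$.

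By Markov's inequality, with probability at least $0.9$ there are at most $\lambda^{-C}N(B)$ nonzero samples. Apply (9) to their $\mathbf z$-coordinates. Passing from $d$ to $d-1$ changes $N(B)$ by at most a factor of two and $\lambda$ by at most one, which is absorbed into $C$. The interpolant vanishes at the origin and so fits the whole sample.

By (4), every estimator has cost, and hence Lipschitz constant, at most $B/4$. For each $\mathbf z$, its values at $(\pm1/B,\mathbf z)$ then differ by at most $1/2$, while the labels differ by $1$. One of the two errors is at least $1/4$, so $\mathcal E(\hat f)\ge p/32$. ∎

### A.4 Proof of Theorem 3.1

We measure oscillation by a random second difference. In setting (a), let
$$\Delta f=f(\mathbf x+\mathbf u/\omega)-2f(\mathbf x)+f(\mathbf x-\mathbf u/\omega).$$
In setting (b), draw a uniform pair $i\ne j$ independently of $\mathbf x$ and let
$$\Delta f=f(\mathbf x)-f(\mathbf x^i)-f(\mathbf x^j)+f(\mathbf x^{ij}),$$
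where superscripts mark flipped coordinates. The following lemma is proved in Appendix B.4.

**Lemma A.3.** *In both settings, every neuron $g=\sigma(\langle\mathbf v,\cdot\rangle+b)$ satisfies $\mathbb P(\Delta g\ne0)=O(1/\omega)$ and $\mathbb E|\Delta g|=O(\|\mathbf v\|_2/\omega^2)$.*

*Proof of Theorem 3.1.* 1.) On the cube, $\prod_{i\in S}x_i=\zeta\big((|S|-\sum_{i\in S}x_i)/2\big)$. In both settings, the target therefore has the form $f_\star=\zeta(\langle\mathbf v,\cdot\rangle+b)$ with $\|\mathbf v\|_2\le\omega$.

With probability at least $1-2^{-\lambda}$, we have $|\langle\mathbf v,\mathbf x_i\rangle|\le\lambda\omega$ for all $i$. The sample is then interpolated by $O(\lambda\omega)$ neurons with weight vector $\mathbf v$ and outer weights of modulus at most $4$. This network has rank one, and its cost is $\lesssim\omega^{J/2}\cdot\omega^{3/2}=B$. The statement follows from (4), Theorem 2.3 and (3).

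2.) By (4) and (9), with high probability every estimator has a representation with
$$\|\mathbf a\|_{2/J}\|\mathbf V\|_F\le2\lambda^{-L}B\le\lambda^{-(J+1)/2}B.$$
Let $\gamma_j=|a_j|\|\mathbf v_j\|_2$, where the $\mathbf v_j$ are the rows of $\mathbf V$. Hölder's inequality gives $\|\boldsymbol\gamma\|_{2/(J+1)}\le\lambda^{-(J+1)/2}B$. Set aside the $\lfloor\omega/\lambda\rfloor$ neurons with the largest $\gamma_j$. By (5), the remaining $\gamma_j$ sum to at most
$$(\omega/\lambda)^{-(J-1)/2}\,\lambda^{-(J+1)/2}B=\omega^2/\lambda.$$
Apply the first bound of Lemma A.3 to the neurons set aside, and the second bound with Markov's inequality to the others. This yields
$$\mathbb P(|\Delta\hat f|>1)=O(1/\lambda)\le1/32 .$$

Let $p=\mathbb P(|\hat f(\mathbf x)-f_\star(\mathbf x)|\ge1/4)$. Whenever $|\Delta f_\star|\ge2$ and $|\Delta\hat f|\le1$, the error is at least $1/4$ at one of the points that enter $\Delta$.

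In setting (b), $|\Delta f_\star|=4$ and all four points are uniformly distributed. Hence $4p\ge31/32$.

In setting (a), $\Delta f_\star=-4f_\star(\mathbf x)$. Shifting a standard Gaussian by at most $1/\omega$ changes probabilities by at most $1/\omega$. Since $|\zeta(t)|+|\zeta(t+1/2)|=1$, it follows that $\mathbb P(|f_\star(\mathbf x)|\ge1/2)\ge1/2-1/\omega$. Hence $3p+2/\omega\ge1/2-1/\omega-1/32$.

In both settings $p\ge1/8$, and so $\mathcal E(\hat f)\ge1/128$.

3.) It remains to compute $N(B)$ for $B=d^{(J+3)/4}$. Its two terms are powers of $d$ with exponents
$$1+\frac{J+3}{2(L-1)}\qquad\text{and}\qquad(1-\vartheta)_++\frac{J+3}{2J}.$$
For $\vartheta\ge1$, their maximum is (2). For $\vartheta<1$, the second exponent minus the first equals $\frac{(K-1)(5-J-2K)}{2J(L-1)}\le0$, so the maximum is again (2). ∎

## B Technical Addendum

### B.1 Auxiliary Results

**Lemma B.1** ([War68], in the form given in [GJ95]). *A family of $m\ge p$ real polynomials of degree at most $k$ in $p$ variables attains at most $(8ekm/p)^p$ sign vectors in $\{-1,0,1\}^m$. In particular, it attains at most $(8ekm)^p$ sign vectors for any $m\ge1$.*

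**Lemma B.2** ([Erd45]). *Let $|v_1|,\dots,|v_i|\ge\delta>0$ and let $x_1,\dots,x_i$ be independent uniform signs. Then $\sum_{l\le i}v_lx_l$ lies in any given open interval of length $2\delta$ with probability at most $2^{-i}\binom{i}{\lfloor i/2\rfloor}\le i^{-1/2}$.*

### B.2 Proof of Lemma A.1

We apply Maurey's sampling argument [Pis81] to each spectral band and take medians of the resulting estimators, as in [DG19]. Sign vectors are then counted as in [BMM98].

Put $\beta=B/h$, $\kappa=\beta^{2/(L-1)}$ and $\ell=\lceil\log_2\kappa\rceil$. Since $1\le\kappa\le N(\beta)\le n$, we have $\ell+1\le\lambda$.

*Spectral bands.* Let $f\in\mathcal F_B$, and let $\mathbf v_j$ be the rows of $\mathbf V$. For $0\le t\le\ell$, let $\mathbf P_t$ project onto the leading $\min\{2^t-1,d\}$ right singular vectors of $\mathbf V$. Set $\mathbf P_{\ell+1}=\mathbf I_d$. As $\mathbf P_0=0$, telescoping gives
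$$f=\text{const}+\sum_{t=0}^\ell\sum_ja_j\varphi_{jt},\qquad\varphi_{jt}(\mathbf x)=\sigma(\langle\mathbf P_{t+1}\mathbf v_j,\mathbf x\rangle+b_j)-\sigma(\langle\mathbf P_t\mathbf v_j,\mathbf x\rangle+b_j).$$
With $\mathbf e_{jt}=(\mathbf P_{t+1}-\mathbf P_t)\mathbf v_j$, we have $|\varphi_{jt}(\mathbf x)|\le|\langle\mathbf e_{jt},\mathbf x\rangle|$. Applying (5) to the singular values of $\mathbf V$ yields
$$\Big(\sum_j\|\mathbf e_{jt}\|_2^2\Big)^{1/2}\le\|\mathbf V(\mathbf I_d-\mathbf P_t)\|_F\le B_t:=2^{-t(K-1)/2}B .$$
By Hölder's inequality, the numbers $\gamma_{jt}=|a_j|\|\mathbf e_{jt}\|_2$ satisfy $\|(\gamma_{jt})_j\|_{2/(J+1)}\le B_t$.

*Sampling.* Set $A=4C_1\lambda^2$ and $M_t=\lceil Am_t\rceil$, where
$$m_t=(B_t/h)^{2/J}=2^{-t\vartheta}\beta^{2/J}=\kappa\,(\kappa2^{-t})^\vartheta. \tag{10}$$
In band $t$, keep the $M_t$ terms with the largest $\gamma_{jt}$. By (5), the remaining $\gamma_{jt}$ have sum $\Gamma_t\le B_tM_t^{-(J-1)/2}$. Terms with $\gamma_{jt}=0$ vanish.

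If $\Gamma_t>0$, draw one of the remaining indices $j$ with probability $\gamma_{jt}/\Gamma_t$. Then $(\Gamma_t/\gamma_{jt})a_j\varphi_{jt}$ is an unbiased estimator of the sum of the remaining terms. Its second moment at $\mathbf x$ is at most $\Gamma_t^2\langle\mathbf x,\mathbf Q_t\mathbf x\rangle$, where
$$\mathbf Q_t=\mathbb E\big[\mathbf e_{jt}\mathbf e_{jt}^\top/\|\mathbf e_{jt}\|_2^2\big]$$
is positive semidefinite with trace one. If $\Gamma_t=0$, set $\mathbf Q_t=0$.

Replace the remaining terms by the average of $M_t$ independent draws, independently for each band. Since $\Gamma_t^2/M_t\le B_t^2M_t^{-J}\le h^2/A$, we obtain a random network $g$ with
$$\mathbb Eg(\mathbf x)=f(\mathbf x),\qquad\operatorname{Var}g(\mathbf x)\le\frac{h^2}A\langle\mathbf x,\mathbf Q\mathbf x\rangle,\qquad\mathbf Q=\sum_t\mathbf Q_t,\qquad\operatorname{tr}\mathbf Q\le\lambda .$$

By (6), the sum of $\langle\mathbf x_i,\mathbf Q\mathbf x_i\rangle$ over any $d$ indices is at most $C_1\lambda^2d$. Hence fewer than $d$ indices have $\langle\mathbf x_i,\mathbf Q\mathbf x_i\rangle>C_1\lambda^2$. At every other index, Chebyshev's inequality gives $\mathbb P(|g(\mathbf x_i)-f(\mathbf x_i)|>h)\le1/4$.

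Let $\bar g$ be the pointwise median of $8\lambda+1$ independent copies of $g$. By Hoeffding's inequality, the corresponding probability for $\bar g$ is at most $e^{-\lambda}<1/(2n)$. Some realization of $\bar g$ is therefore within $h$ of $f$ at all these indices. The set
$$S=\{i:|\bar g(\mathbf x_i)-y_i|>2h\}$$
has the required property.

*Counting parameters.* All realizations of $g$, for all $f\in\mathcal F_B$, belong to one parametric class. Its members consist of:

- a constant and a matrix $\mathbf U\in\mathbb R^{\min\{2^\ell,d\}\times d}$;
- for each $t<\ell$, at most $4M_t$ neurons whose weight vectors are linear combinations of the first $d_t=\min\{2^{t+1},d\}$ rows of $\mathbf U$;
- at most $4M_\ell$ neurons with unrestricted weight vectors.

The matrix $\mathbf U$ has at most $2\kappa d$ entries. By (10), $m_\ell\le\kappa$, so the last band has $O(A\kappa d)$ parameters. For $t<\ell$, (10) gives $m_t\ge1$. Band $t$ therefore has
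$$4M_t(d_t+2)=O\big(A\beta^{2/J}\,2^{-t\vartheta}\min\{2^t,d\}\big)=O\big(A\,d^{(1-\vartheta)_+}\beta^{2/J}\big)$$
parameters. In total, there are $p=O(\lambda^3N(\beta))$ parameters and at most $p$ neurons.

*Counting sets.* The pre-activations at the $2n$ points are at most $2np$ polynomials of degree at most two in the parameters. Once their signs are fixed, the $4n$ quantities $g(\mathbf x_i)-y_i\pm2h$ are polynomials of degree at most three. By Lemma B.1, these quantities attain at most $(32enp)^p(96en)^p=e^{O(\lambda p)}$ sign vectors.

The set $S$ is determined by the sign vectors of the $8\lambda+1$ networks in the median. The family $\mathcal S$ of all sets arising in this way thus satisfies $\log|\mathcal S|=O(\lambda^2p)=O(\lambda^5N(\beta))$. ∎

### B.3 Proof of Lemma A.2

Let $\mathbf g\sim\mathcal N(0,16\lambda^2\mathbf I_D/D)$ and $\phi_j=\langle\mathbf g,\mathbf x_j\rangle$, and define
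$$\mathbf w=\mathbf g+\frac\alpha D\sum_{j=1}^my_j\cos(\phi_j)\,\mathbf x_j .$$
Fix $i$. Then $\langle\mathbf w,\mathbf x_i\rangle=\phi_i+\xi$, where $\xi=\sum_jz_j\cos\phi_j$ and $z_j=\alpha y_j\langle\mathbf x_i,\mathbf x_j\rangle/D$. Incoherence and the Cauchy–Schwarz inequality give
$$\sum_jz_j^2\le\alpha^2\big((1+\mu)^2+m\mu^2\big)\le\frac1{50},\qquad\sum_j|z_j|\le2^{\lambda/2}. \tag{11}$$

*Independent phases.* Let $\mathbb E_0$ denote expectation when the $\phi_j$ are instead independent and uniform on $[0,2\pi]$. By independence and symmetry,
$$\mathbb E_0\sin(\phi_i+\xi)=\mathbb E_0[\cos\phi_i\,\sin(z_i\cos\phi_i)]\ \prod_{j\ne i}\mathbb E_0\cos(z_j\cos\phi_j).$$
The first factor is within $|z_i|^3/6$ of $z_i/2$. The product lies between $1-\sum_jz_j^2/4\ge0.995$ and $1$. Since $|z_i-\alpha y_i|\le\alpha/50$, we obtain
$$|\mathbb E_0\sin(\phi_i+\xi)-\alpha y_i/2|\le\alpha/50. \tag{12}$$
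The variables $\cos\phi_j$ are symmetric, and their even moments are at most those of a standard Gaussian. Hence (11) also gives $\mathbb E_0\xi^{2\lambda}\le(2\lambda-1)!!\,50^{-\lambda}$.

*Comparison with the true phases.* For $\boldsymbol\nu\in\mathbb Z^m$ with $1\le\|\boldsymbol\nu\|_1\le2\lambda$,
$$\frac1D\Big\|\sum_j\nu_j\mathbf x_j\Big\|_2^2\ge\|\boldsymbol\nu\|_2^2-\mu\|\boldsymbol\nu\|_1^2\ge\|\boldsymbol\nu\|_1(1-2\lambda\mu)\ge\frac12 .$$
It follows that $|\mathbb Ee^{\mathrm i\langle\boldsymbol\nu,\boldsymbol\phi\rangle}|\le e^{-4\lambda^2}$. Consider a trigonometric polynomial with frequencies $\|\boldsymbol\nu\|_1\le2\lambda$ whose coefficients have absolute sum $Z$. Its expectations under $\mathbb E$ and $\mathbb E_0$ then differ by at most $Ze^{-4\lambda^2}$.

By (11), this applies with $Z\le e\,2^{\lambda^2}$ to both
$$\xi^{2\lambda}\qquad\text{and}\qquad T=e^{\mathrm i\phi_i}\sum_{l<2\lambda}\frac{(\mathrm i\xi)^l}{l!}.$$
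In each case the two expectations differ by at most $50^{-\lambda}$. In particular,
$$\mathbb E\xi^{2\lambda}\le2\,(2\lambda-1)!!\,50^{-\lambda}. \tag{13}$$
Taylor's theorem gives $|e^{\mathrm i(\phi_i+\xi)}-T|\le\xi^{2\lambda}/(2\lambda)!$. Therefore
$$|\mathbb E\sin(\phi_i+\xi)-\mathbb E_0\sin(\phi_i+\xi)|\le4\cdot50^{-\lambda}\le\alpha/100,$$
where we used $\alpha\ge2^{-\lambda}/10$. Together with (12), this proves the first bound.

*Size of $\mathbf w$.* By (13) and Markov's inequality, $\mathbb P(|\xi|>\sqrt{2\lambda})\le2\cdot50^{-\lambda}$. The Gaussian variable $\phi_i$ has variance at most $17\lambda^2$, so $\mathbb P(|\phi_i|>\lambda^2/2)\le50^{-\lambda}$. This proves the second bound.

Finally, $|\mathbb E\cos\phi_j\cos\phi_l|\le e^{-4\lambda^2}$ for $j\ne l$. Since $\mu^2D\ge1$,
$$\mathbb E\|\mathbf w-\mathbf g\|_2^2\le\frac{\alpha^2}D\big(2m+m^2e^{-4\lambda^2}\big)\le\frac{3\alpha^2m}D\le1 .$$
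As $\mathbb E\|\mathbf g\|_2^2=16\lambda^2$, the third bound follows. ∎

### B.4 Proof of Lemma A.3

In setting (a), $\Delta g=0$ if $\langle\mathbf v,\mathbf u\rangle=0$. Otherwise, condition on the component of $\mathbf x$ orthogonal to $\mathbf u$. As a function of $t=\langle\mathbf u,\mathbf x\rangle$, the neuron has a single kink $t_0$, and
$$\Delta g=|\langle\mathbf v,\mathbf u\rangle|\,\big(1/\omega-|t-t_0|\big)_+ .$$
Both bounds follow because $t$ has density at most $1$.

In setting (b), order the coordinates so that $|v_1|\ge\dots\ge|v_d|$, and fix a pair $i<j$. The Lipschitz property of $\sigma$ gives $|\Delta g|\le4|v_j|$.

If $\Delta g\ne0$, then $v_i\ne0$ and the pre-activation changes sign among the four points. This forces $|\langle\mathbf v,\mathbf x\rangle+b|\le4|v_i|$. Condition on $x_{i+1},\dots,x_d$, and cover this range by five open intervals of length $2|v_i|$. By Lemma B.2, the event has probability at most $5/\sqrt i$.

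Averaging over the pairs and using $\sum_{i<j}i^{-1/2}\le2\sqrt j$ for each fixed $j$, we conclude that
$$\mathbb P(\Delta g\ne0)\le\binom d2^{-1}\sum_{j=1}^d10\sqrt j=O(d^{-1/2}),\qquad\mathbb E|\Delta g|\le\binom d2^{-1}\sum_{j=1}^d40\sqrt j\,|v_j|=O\Big(\frac{\|\mathbf v\|_2}d\Big).$$
The last step uses the Cauchy–Schwarz inequality. ∎
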